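# Understanding Rich Feature Learning: The Smallest Representation Sufficient for Out-of-Distribution Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Rich feature learning methods such as Bonsai and FeAT train on a sequence of reweighted datasets, hoping that the resulting features will support out-of-distribution (OOD) generalization. We determine what this strategy can achieve when the predictors form a finite-dimensional linear space. All such methods, run exactly, are confined to one subspace. It is the smallest representation on which last-layer retraining matches full retraining for all convex losses. Our main theorem shows that, for almost every strength of the spurious correlations, this subspace remains sufficient under *every* shift of the hidden groups. We assume noisy labels, a bounded signal, and attributes that the model class can separate. The features may be arbitrarily dependent and the shortcuts arbitrarily weak. A randomized variant of FeAT learns the subspace without group or environment labels, gains one dimension per round, and stops exactly when it is complete. Finally, when $k$ features must be learned from approximate least-squares fits, $\Theta(\log k)$ adaptive rounds are necessary and sufficient.

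## 1 Introduction

Many OOD methods work in two stages: they pre-train a representation, and then use group or environment labels to choose a classifier on top of it. The second stage can be very effective [4, 5], but it depends on the first. Chen et al. [1] argue that pre-training by empirical risk minimization (ERM) is a bottleneck, because OOD objectives seldom supply the features that it misses.

Their remedy, FeAT, builds on Bonsai [2]. It splits the data by the mistakes of earlier classifiers and trains new classifiers on the pieces. The aim is to learn every feature that might later be useful, but neither method is known to achieve it. Nor is it clear that the aim is achievable, since the splits carry no information beyond the labels and the model's own outputs. We therefore ask:

> *Which features can a model learn by reweighting data according to its own outputs, and are they enough for OOD generalization?*

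First, we identify a subspace $V^\star$ that no such method can leave. It is also the smallest representation that is sufficient in distribution for all convex losses (Theorem 4.1).

Second, we prove that for almost every vector of correlation strengths, $V^\star$ separates all the hidden attributes and is sufficient in every test environment (Theorem 4.2). Hence **a representation that is sufficient in distribution is automatically sufficient out of distribution**. ERM optimizes a single loss and need not be sufficient in this sense.

Third, we show that replacing FeAT's error sets by random soft splits learns $V^\star$ exactly (Theorem 5.1). The procedure is consistent whenever the sample size outgrows the dimension of the model class (Theorem 5.2).

Last, we show why iteration matters. In a noisy $k$-bit model with polynomially accurate least-squares fits, the round complexity is $\Theta(\log k)$ (Theorem 6.1).

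## 2 Related Work

**On feature learning under spurious correlations.** Chen et al. [1] prove that ERM gives weight to both the invariant and the spurious feature in a linear CNN. All filters there receive the same update up to sign, so the learned part is one mixture of the two. Ye et al. [6] analyze last-layer retraining in a linear model. Yang et al. [7] show that early outputs reveal groups when the shortcut is sufficiently simple. LaBonte and Muthukumar [8] prove that a shortcut can suppress an XOR feature. These results concern specific data models, whereas Theorem 4.2 has no parametric or independence assumption on the data.

**Rich feature learning.** JTT [3], Bonsai [2] and FeAT [1] reweight by earlier errors. Bonsai's analysis shows that a lower robust risk signals a new feature, but not which features are eventually found. Cui and Lu [9] give high-dimensional asymptotics for two-stage ERM. Lin et al. [10] show that pooled data cannot tell which feature is invariant. Our results agree with theirs: $V^\star$ holds the optimal predictors of all environments and leaves the choice to the second stage.

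**Dimension reduction.** Our saturation condition is a label-conditional form of Li's linearity condition [11], and we use it through the Rao–Blackwell argument. Growing a subspace from directions already found appears in iterative Hessian transformation [12] and staircase learning [13]. The product identity behind Theorem 6.1(a) is the one used in independent component analysis and tensor power methods [14]. To our knowledge, the passage from in-distribution to OOD sufficiency and the round lower bound are new.

## 3 Preliminaries and Problem Definition

**Notations.** Data $(x,y)\sim P$ have labels $y\in\{\pm1\}$. We write $\|\cdot\|$ for the $L^2(P)$ norm and $\ell(z)=\log(1+e^{-z})$. Functions that agree almost surely are identified.

**Model class.** Let $\mathcal F$ be a finite-dimensional linear space of square-integrable functions of $x$, and let $\Pi$ be the orthogonal projection onto it. Examples are the linear CNN of [1], sufficiently wide two-layer CNNs with activation $z^q$, and linear models over a fixed backbone.

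We call elements of $\mathcal F$ *heads* and subspaces $V\subseteq\mathcal F$ *representations*. Last-layer retraining optimizes over $V$, and full retraining over $\mathcal F$. A small $V$ matters because the second stage fits $\dim V$ coefficients from scarce group labels.

**Definition 3.1.** $V$ is *sufficient under* a distribution $Q$ if, for every $m$ and every $L:\mathbb R^m\times\{\pm1\}\to[0,\infty)$ convex in its first argument,
$$\inf_{f\in V^m}\mathbb E_Q L(f(x),y)=\inf_{f\in\mathcal F^m}\mathbb E_Q L(f(x),y).$$

Let $\mathcal A(V)$ be the $\sigma$-algebra generated by $y$ and the functions in $V$. Call $V$ *saturated* if $\mathbb E[f\mid\mathcal A(V)]\in V$ for all $f\in\mathcal F$.

**Lemma 3.2.**

(a) $V$ is saturated if and only if $\Pi\psi\in V$ for all $\psi\in L^2(\mathcal A(V))$.

(b) There is a smallest saturated subspace $V^\star=V^\star(P)$.

(c) Suppose $V$ is saturated under $P$, and $dP'/dP$ is $\mathcal A(V)$-measurable and bounded away from $0$ and $\infty$. Then $V$ is saturated under $P'$.

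**Reweighting methods.** A *reweighting method* works in rounds. Let $\varphi$ be the vector of earlier heads. Each round minimizes, over tuples $f\in\mathcal F^m$, a nondecreasing function of finitely many risks
$$\mathbb E\,L_j\big(f(x);\,y,\varphi(x)\big),\qquad L_j\ge0\text{ convex in its first argument}.$$
Ties are broken by least $L^2$ norm, and the learned representation is the span of all heads. This covers the population versions of ERM, JTT, Bonsai and FeAT, including their worst-group, retention and distillation terms.

**Data model.** Let $P_0$ be any distribution, and let $s_1(x),\dots,s_k(x)\in\{\pm1\}$ be attributes, such as color or background, that are hidden from the learner. The training distribution is
$$dP_\theta\ \propto\ \exp\Big(\sum_{i=1}^k\theta_i\,y\,s_i(x)\Big)\,dP_0,\qquad\theta\in\mathbb R^k .$$
Thus $\theta_i$ controls how strongly attribute $i$ is correlated with the label. A *test environment* is any $Q$ for which $dQ/dP_0$ is a function of $(y,s_1,\dots,s_k)$. This includes balanced data, reversed correlations, label shift and individual groups.

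**Assumption 3.3.** Under $P_0$:

(i) $0<P_0(y=1\mid x)<1$ almost surely.

(ii) Some saturated subspace $\mathcal F_0$ consists of bounded functions.

(iii) For each $i$, some $g_i\in\mathcal F_0$ satisfies $s_ig_i\ge1$ almost surely.

Condition (ii) holds whenever all heads are bounded. It also allows any number of unbounded noise directions that are centered given $y$ and the signal. The two-bit model and linear CNN of [1] satisfy the assumption with $\mathcal F_0=\operatorname{span}(s_1,s_2)$.

## 4 Theoretical Understanding of Rich Feature Learning

### 4.1 What Reweighting Can Learn

**Theorem 4.1.** For every $P$ and $\mathcal F$:

(a) Every head produced by a reweighting method lies in $V^\star$.

(b) A representation is sufficient under $P$ if and only if it contains $V^\star$.

The proof is in Appendix B.2. The theorem gives a precise meaning to "all useful features": nothing outside $V^\star$ can be learned by reweighting, and nothing inside it can be spared. Under Assumption 3.3(ii), $V^\star\subseteq\mathcal F_0$, so noise directions are never learned.

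### 4.2 From In-Distribution to OOD Sufficiency

The definition of $V^\star_\theta:=V^\star(P_\theta)$ involves neither the attributes nor the test environments. Our main result shows that it nevertheless accounts for both.

**Theorem 4.2.** Under Assumption 3.3, there is an open set $\Theta\subseteq\mathbb R^k$ whose complement has Lebesgue measure zero, and is finite when $k=1$, such that the following hold for all $\theta\in\Theta$.

(a) For each $i$, some $g\in V^\star_\theta$ satisfies $s_ig\ge1$ almost surely.

(b) For every $f\in\mathcal F^m$ there is $\bar f\in(V^\star_\theta)^m$ with
$$\mathbb E_Q L(\bar f(x),y)\le\mathbb E_Q L(f(x),y)$$
simultaneously for all test environments $Q$ and all convex losses $L\ge0$.

(c) $V^\star_\theta$ is the same subspace for all $\theta\in\Theta$.

Together with Theorem 4.1(b), this gives the following.

**Corollary 4.3.** For $\theta\in\Theta$, every representation that is sufficient under $P_\theta$ is sufficient under every test environment.

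Since $\bar f$ does not depend on $Q$, last-layer retraining also attains the best worst-group risk in $\mathcal F$ for any convex loss. Group labels would not help in pre-training either. By (a), the groups are $\mathcal A(V^\star_\theta)$-measurable, so the proof of Theorem 4.1(a) also applies to methods whose weights use them.

The proof is in Appendix B.3. When a correlation is overwhelming, $V^\star$ must contain a classifier for the attribute, and is then saturated at every other strength as well. An algebraic argument shows that $\dim V^\star$ is constant apart from finitely many strengths. These two facts force the subspaces at weak and strong correlation to coincide.

### 4.3 Limitations of Reweighting

Three hypotheses of Theorem 4.2 cannot be dropped.

**Exceptional strengths exist.** Let $(y,s_1,s_2)$ be uniform under $P_0$, and let $\mathcal F=\operatorname{span}(s_1,s_2)$. If $\theta_1=\theta_2$, then $\operatorname{span}(s_1+s_2)$ is saturated by symmetry. It misses the optimal logit of every $P_{\theta'}$ with $\theta_1'\ne\theta_2'$.

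**Separability is needed.** Let $x=(u,s)$ with $u$ uniform on the unit circle, and let $\mathcal F$ be the linear functions of $u$. Under $P^+$ take $\mathbb E[y\mid u]=u_1/2$ and $s=y$. Under $P^-$ take $\mathbb E[y\mid u]=u_2/2$ and $s=-y$. Under $(1-\delta)P^++\delta P^-$, the line spanned by $(1-\delta)u_1+\delta u_2$ is saturated by reflection symmetry. It misses the least-squares predictor for every other $\delta$.

**Limited capacity is needed.** Let $x=(u,s)$, where under $P_0$ the label is uniform, $u\mid y\sim N(y,1)$, and $s$ is an independent fair sign. Take $\mathcal F$ to be all of $L^2$. Under $P_\theta$, the input is independent of $y$ given $u+\theta s$, so the functions of $u+\theta s$ form a saturated subspace. For every $\theta\ne0$, it misses the invariant predictor $2u$.

## 5 Randomized Feature Augmentation

### 5.1 The Algorithm

We retain all earlier heads and split each class softly by a random linear classifier on them.

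> **Algorithm 1.** Start with the empty vector $\varphi$, and repeat:
>
> 1. For $c=\pm1$, draw a scalar $b_c$ and a vector $\xi_c$ with independent standard Gaussian entries.
> 2. Set $\rho(x,y)=1+\operatorname{sigmoid}(b_y+\xi_y^\top\varphi(x))$.
> 3. Compute $f=\arg\min_{f\in\mathcal F}\mathbb E[\rho\,\ell(yf(x))]$.
> 4. If $f\in\operatorname{span}\varphi$, return $\varphi$. Otherwise append $f$ to $\varphi$.

**Theorem 5.1.** Suppose $P$ satisfies Assumption 3.3(i) and (ii). With probability one, Algorithm 1 stops after exactly $\dim V^\star+1$ rounds and returns a basis of $V^\star$.

The proof is in Appendix B.4. For almost every $\theta$, the algorithm therefore returns the unique smallest representation that is sufficient in all test environments. Its weights stay between $1$ and $2$, however rare the minority groups are. One unproductive round certifies, almost surely, that no useful feature remains.

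### 5.2 Finite Samples

Let $D=\dim\mathcal F$. The empirical algorithm uses $n$ fresh samples for each fit and another $n$ for each stopping test. It stops when the empirical $L^2$ distance from the new head to the span of the earlier ones is at most $(D/n)^{1/4}$.

**Theorem 5.2.** In the setting of Theorem 5.1, fix the joint law of $y$ and a basis of $\mathcal F_0$. Let the rest of $\mathcal F$ vary, subject to $\|f\|_{L^4}\le\kappa\|f\|$ on $\mathcal F$ for a fixed $\kappa$. As $D/n\to0$, the empirical algorithm returns exactly $\dim V^\star$ heads with probability tending to one. They lie within $O_P(\sqrt{D/n})$ of the basis that Algorithm 1 returns with the same Gaussian draws.

The proof is in Appendix B.5. Every test environment has a bounded density relative to $P_\theta$, so the same rate holds in $L^2(Q)$.

## 6 The Number of Rounds

Could training many heads in parallel replace iteration? We answer this for approximate least-squares fits in a noisy $k$-bit version of the model in [1].

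**Setting.** Let $x_i=yZ_i$ and $Z_i=S_i+G_i$. Here $S_i\in\{\pm1\}$ has mean $\mu_i$, $G_i\sim N(0,1)$, and all these variables are independent of one another and of $y$. The strengths $\mu_i$ are drawn independently and uniformly from $[1/4,1/2]$. Heads are linear, and we identify each head with its margin $w^\top Z$.

A *query* consists of a weight $\rho\in[k^{-1/8},1]$ and a target $t$ with $\|t\|\le1$. Both are functions of $y$ and the answers of earlier rounds. The *answer* is any $h=b+w^\top Z$ within $L^2$ distance $\varepsilon$ of the minimizer of $\mathbb E[\rho(t-h)^2]$. The query specifies whether $b$ is free or zero. A round may contain any number of queries, and the method may compute expectations of functions of its answers.

**Theorem 6.1.** With probability $1-o(1)$ over $\mu$, as $k\to\infty$:

(a) For an absolute constant $C$ and $\varepsilon=k^{-C}$, some method uses $C\log k$ rounds and $k^C$ queries, after which every $Z_i$ is within $1/k$ of the span of its answers and the constants.

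(b) For every fixed $\beta>0$ there is $c>0$ with the following property. For $\varepsilon=k^{-\beta}$, the queries of any method can be answered so that, after $c\log k$ rounds, every linear combination of answers has correlation $O(k^{-1/4})$ with every $Z_i$.

The proof is in Appendix B.6. In this model, no method with a constant number of stages is guaranteed to isolate even one feature, whatever its width.

## 7 Conclusions

Reweighting by a model's own outputs can learn exactly the smallest representation that is sufficient in distribution. For almost every correlation strength, that representation is also sufficient under all group shifts. Under Assumption 3.3, the goal behind FeAT is therefore attainable without group labels, by a small change to the way it splits the data.

## References

[1] Y. Chen, W. Huang, K. Zhou, Y. Bian, B. Han, J. Cheng. Understanding and improving feature learning for out-of-distribution generalization. NeurIPS, 2023.

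[2] J. Zhang, D. Lopez-Paz, L. Bottou. Rich feature construction for the optimization-generalization dilemma. ICML, 2022.

[3] E. Z. Liu et al. Just train twice: Improving group robustness without training group information. ICML, 2021.

[4] P. Kirichenko, P. Izmailov, A. G. Wilson. Last layer re-training is sufficient for robustness to spurious correlations. ICLR, 2023.

[5] P. Izmailov, P. Kirichenko, N. Gruver, A. G. Wilson. On feature learning in the presence of spurious correlations. NeurIPS, 2022.

[6] H. Ye, J. Zou, L. Zhang. Freeze then train: Towards provable representation learning under spurious correlations and feature noise. AISTATS, 2023.

[7] Y. Yang, E. Gan, G. K. Dziugaite, B. Mirzasoleiman. Identifying spurious biases early in training through the lens of simplicity bias. AISTATS, 2024.

[8] T. LaBonte, V. Muthukumar. SGD provably prioritizes a shortcut spurious feature in the XOR model. arXiv:2606.30444, 2026.

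[9] H. Cui, Y. M. Lu. Asymptotic theory of iterated empirical risk minimization, with applications to active learning. arXiv:2601.23031, 2026.

[10] Y. Lin, S. Zhu, L. Tan, P. Cui. ZIN: When and how to learn invariance without environment partition? NeurIPS, 2022.

[11] K.-C. Li. Sliced inverse regression for dimension reduction. JASA, 1991.

[12] R. D. Cook, B. Li. Dimension reduction for conditional mean in regression. Annals of Statistics, 2002.

[13] E. Abbe, E. Boix-Adserà, T. Misiakiewicz. The merged-staircase property. COLT, 2022.

[14] A. Anandkumar, R. Ge, D. Hsu, S. Kakade, M. Telgarsky. Tensor decompositions for learning latent variable models. JMLR, 2014.

[15] A. D. Barbour. Asymptotic expansions based on smooth functions in the central limit theorem. Probability Theory and Related Fields, 1986.

# Appendix

## A Limitations and Future Directions

We study minimizers over a linear space of functions, and we count only the span of the heads as learned. The hidden layer of a network trained by gradient descent may hold more.

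FeAT with its original error sets is subject to Theorem 4.1(a), but we do not prove that it reaches $V^\star$. The constants in Theorem 5.2 depend on the signal distribution and may be large near exceptional strengths. Finally, $V^\star$ can equal $\mathcal F$. No smaller representation is then sufficient, and a theory of approximate sufficiency would be the natural next step.

## B Proofs for Theoretical Results

### B.1 Proof for Lemma 3.2

Both conditions in (a) are equivalent to
$$\mathbb E[f\mid\mathcal A(V)]=0\quad\text{for all }f\in\mathcal F\text{ orthogonal to }V.\tag{1}$$
Indeed, for such $f$ the conditional expectation is orthogonal to $V$, so it lies in $V$ only if it vanishes. Conversely, (1) gives saturation by orthogonal decomposition. Also, $\Pi\psi\in V$ exactly when $\psi$ is orthogonal to all such $f$.

By (a), intersections of saturated subspaces are saturated. Since $\mathcal F$ is saturated, (b) follows. In (c), the change of measure leaves conditional expectations given $\mathcal A(V)$ unchanged. ∎

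### B.2 Proof for Theorem 4.1

**(a)** Suppose the earlier heads lie in $V^\star$. Replace each coordinate of a tuple $f$ by its conditional expectation given $\mathcal A(V^\star)$. By conditional Jensen's inequality, no risk increases. By (1), this replacement is the orthogonal projection onto $V^\star$, so it strictly reduces the norm unless $f\in(V^\star)^m$. A least-norm minimizer therefore lies in $(V^\star)^m$, and induction gives the claim.

**(b)** The same replacement shows that every subspace containing $V^\star$ is sufficient.

For the converse, let $r=\dim V^\star$. For each $j\le r$, we construct a loss $L_j$ on $\mathbb R^j\times\{\pm1\}$ whose risk minimizer over $\mathcal F^j$ has linearly independent coordinates. Each $L_j$ will be smooth and strongly convex, with bounded Hessian. Start with $L_0=0$.

Suppose $L_j$ has been constructed for some $j<r$, with minimizer $u$. By Jensen's inequality and uniqueness, $V=\operatorname{span}u$ lies in $V^\star$. It is a proper subspace, so it is not saturated. By Lemma 3.2(a) and density, there is a smooth, compactly supported $t$ with $\Pi\,t(u,y)\notin V$. Put
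$$L_{j+1}(z,z',y)=L_j(z,y)+\tfrac12z'^2-\epsilon\,t(z,y)\sin z'.$$

The last term and its Hessian are uniformly $O(\epsilon)$. For small $\epsilon$, the loss is therefore strongly convex, and its risk minimizer $(u_\epsilon,g_\epsilon)$ tends to $(u,0)$ in $L^2$ as $\epsilon\to0$. Stationarity in the last coordinate gives
$$g_\epsilon/\epsilon=\Pi\big(t(u_\epsilon,y)\cos g_\epsilon\big)\longrightarrow\Pi\,t(u,y)\notin V .$$
Hence $(u_\epsilon,g_\epsilon)$ has linearly independent coordinates for small $\epsilon>0$, which completes the induction.

The minimizer for $L_r$ is thus a basis of $V^\star$. Add a constant to make $L_r$ nonnegative. If $W$ is sufficient, the infimum over $W^r$ is attained and equals the minimum over $\mathcal F^r$. By uniqueness, $W$ contains this basis. ∎

### B.3 Proof for Theorem 4.2

Each $s_i=\operatorname{sign}g_i$ is $\mathcal A(\mathcal F_0)$-measurable. By Lemma 3.2(c), $\mathcal F_0$ is saturated under every $P_\theta$, so $V^\star_\theta\subseteq\mathcal F_0$. By the tower property, a subspace of $\mathcal F_0$ is saturated in $\mathcal F$ exactly when it is saturated in $\mathcal F_0$. In Steps 1–5 we may therefore take $\mathcal F=\mathcal F_0$. All the $P_\theta$ have the same null sets.

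**Step 1: generators of $V^\star$.** Define *words* recursively: if $u_1,\dots,u_m$ are words, with $m\ge0$, and $a\in\{0,1\}$, then $\Pi(y^au_1\cdots u_m)$ is a word. By Lemma 3.2(a), every word lies in $V^\star$.

Let $V$ be the span of the words. By multilinearity, $\Pi$ maps every polynomial in $y$ and elements of $V$ into $V$. These functions are bounded, so the polynomials are dense in $L^2(\mathcal A(V))$. Hence $V$ is saturated, and $V=V^\star$.

In Steps 2–4, let $k=1$. Write $P^\pm$ for $P_0$ conditioned on $ys=\pm1$, and reparametrize the family as
$$P_\delta=(1-\delta)P^++\delta P^-,\qquad0<\delta<1 .$$
By Assumption 3.3(i), the $x$-marginal of $P^+$ is equivalent to that of $P_0$.

**Step 2: the dimension is almost always maximal.** Fix a basis of $\mathcal F$. Expectations under $P_\delta$ are affine in $\delta$, and the Gram matrix is invertible on $(0,1)$. By induction, the coordinates of each word are rational functions of $\delta$ with no poles in $(0,1)$.

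Let $r=\max_\delta\dim V^\star_\delta$. Choose $r$ words that are independent at some $\delta$. One of their $r\times r$ minors is a nonzero rational function. Therefore $\dim V^\star_\delta=r$ outside a finite set $\mathcal E$.

**Step 3: a strong correlation reveals the attribute.** Let $g\in\mathcal F$ satisfy $sg\ge1$ and $|g|\le B$. Put
$$g_\delta=\mathbb E_{P_\delta}[g\mid\mathcal A(V^\star_\delta)]\in V^\star_\delta .$$
Then $|g_\delta|\le B$. Since $y=s$ under $P^+$, Jensen's inequality gives
$$(1-\delta)\,\mathbb E_{P^+}(1-sg_\delta)_+\le\mathbb E_{P_\delta}(1-yg_\delta)_+\le\mathbb E_{P_\delta}(1-yg)_+\le\delta(1+B).$$

Bounded subsets of $\mathcal F$ are relatively compact in $L^\infty$. Every limit point $g_0$ of $g_\delta$ as $\delta\to0$ satisfies $sg_0\ge1$ almost surely under $P^+$, and hence under $P_0$. It follows that $sg_\delta\ge1/2$ almost surely for all small $\delta$.

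**Step 4: transfer to other strengths.** Choose such a small $\delta_1\notin\mathcal E$, and let $W=V^\star_{\delta_1}$. Then $s=\operatorname{sign}g_{\delta_1}$ is $\mathcal A(W)$-measurable, and so is every density $dP_\delta/dP_{\delta_1}$. By Lemma 3.2(c), $W$ is saturated under every $P_\delta$. Hence $V^\star_\delta\subseteq W$ for all $\delta$.

For $\delta\notin\mathcal E$, both spaces have dimension $r$, so they are equal. Thus $V^\star_\delta$ contains $2g_{\delta_1}$, which proves (a) for $k=1$.

**Step 5: several attributes.** Let $\Theta_i$ be the set of $\theta$ for which some $g\in V^\star_\theta$ has $s_ig\ge1$ almost surely. Such a $g$ is a finite combination of words, and words depend continuously on $\theta$ in $L^\infty$. At nearby parameters the same combination has margin at least $1/2$, so $\Theta_i$ is open.

Fix all coordinates of $\theta$ except $\theta_i$, and absorb them into $P_0$. Assumption 3.3 is preserved, so Step 4 shows that this line meets the complement of $\Theta_i$ in a finite set. By Fubini's theorem, the complement is null. Taking $\Theta=\bigcap_i\Theta_i$ proves (a).

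**Step 6: sufficiency and uniqueness.** Let $\theta\in\Theta$ and $\mathcal A=\mathcal A(V^\star_\theta)$. By (a), the density $q=dQ/dP_\theta$ of any test environment is $\mathcal A$-measurable. For a tuple $f$ from the original class, put $\bar f=\mathbb E_{P_\theta}[f\mid\mathcal A]\in(V^\star_\theta)^m$. Then
$$\mathbb E_QL(\bar f,y)=\mathbb E_{P_\theta}[qL(\bar f,y)]\le\mathbb E_{P_\theta}\big[q\,\mathbb E_{P_\theta}[L(f,y)\mid\mathcal A]\big]=\mathbb E_QL(f,y),$$
which is (b).

Finally, Lemma 3.2(c) shows that $V^\star_\theta$ is saturated under every $P_{\theta'}$, so $V^\star_{\theta'}\subseteq V^\star_\theta$. For $\theta'\in\Theta$, the reverse inclusion holds by symmetry. This proves (c). ∎

### B.4 Proof for Theorem 5.1

Assumption 3.3(i) gives $P(yf<0)>0$ for every nonzero $f\in\mathcal F$. Each weighted logistic risk is therefore coercive and strictly convex, and has a unique minimizer on every subspace. By Theorem 4.1(a), all heads lie in $V^\star\subseteq\mathcal F_0$, so they are bounded.

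It remains to show that if $V=\operatorname{span}\varphi$ is not saturated, then the next head lies outside $V$ almost surely.

Write $\omega=(b_+,\xi_+,b_-,\xi_-)$, and let $v_\omega$ minimize the weighted risk over $V$. The next head lies in $V$ exactly when
$$\Gamma_g(\omega):=\mathbb E[\rho_\omega\,\ell'(yv_\omega)\,yg]=0\quad\text{for all }g\in\mathcal F.\tag{2}$$
The sigmoid is analytic in a strip around the real axis, and $\varphi$ is bounded. By the analytic implicit function theorem, $v_\omega$ and $\Gamma_g$ are real analytic in $\omega$. Suppose (2) holds with positive probability. Then it holds for all $\omega$.

Fix a class $c$ and a vector $\xi_c$, and put $\psi=\mathbf 1\{y=c\}e^{\xi_c^\top\varphi}$. Set $b_c=\log\lambda$ and let $b_{-c}\to-\infty$. By continuity, (2) holds for the weights
$$\rho_\lambda=1+\frac{\lambda\psi}{1+\lambda\psi},\qquad\lambda\ge0,$$
and their minimizers $v_\lambda\in V$. The unweighted minimizer $v_0$ does not depend on $\psi$. Differentiating at $\lambda=0$ gives
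$$\mathbb E[\psi\,\ell'(yv_0)\,yg]+\mathbb E[\ell''(yv_0)\,\dot v_0\,g]=0,\qquad\dot v_0\in V .$$

Let $V^\sharp$ be the orthogonal complement of $V$ in $\mathcal F$ for the inner product $\mathbb E[\ell''(yv_0)fg]$. For $g\in V^\sharp$ the second term vanishes, so the first vanishes for every $\psi$.

By the Stone–Weierstrass theorem, the functions $\psi$ span a dense subspace of $L^2(\mathcal A(V))$. The factor $y\ell'(yv_0)$ is bounded, $\mathcal A(V)$-measurable and never zero. Hence $\mathbb E[g\mid\mathcal A(V)]=0$ for all $g\in V^\sharp$. Since $\mathcal F=V\oplus V^\sharp$, the subspace $V$ is saturated, a contradiction. ∎

### B.5 Proof for Theorem 5.2

Condition on Gaussian draws for which Theorem 5.1 holds. The population heads lie in $\mathcal F_0$ and do not depend on the rest of $\mathcal F$. Put $\eta=\sqrt{D/n}$.

Suppose inductively that the earlier empirical heads have error $O_P(\eta)$. The sigmoid is Lipschitz, so the weights satisfy $\|\hat\rho-\rho\|=O_P(\eta)$. Let $f$ be the next population head and $\hat R$ the next empirical risk.

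In an orthonormal basis of $\mathcal F$, the conditional mean of $\nabla\hat R(f)$ represents $\Pi\big((\hat\rho-\rho)\ell'(yf)y\big)$, whose norm is at most $\|\hat\rho-\rho\|$. Its total conditional variance is at most $4D/n$. Thus $|\nabla\hat R(f)|=O_P(\eta)$.

For each $\Delta\in\mathcal F$ with $\|\Delta\|=1$, the Paley–Zygmund and Markov inequalities give
$$P\big(\tfrac12\le|\Delta|\le2\kappa^2\big)\ge\frac9{16\kappa^4}-\frac1{4\kappa^4}=\frac5{16\kappa^4}.$$
These events form a class of VC dimension $O(D)$. With probability tending to one, all their empirical frequencies are therefore at least $1/(4\kappa^4)$.

Since $f$ is bounded, $\ell''(y(f+t\Delta))$ is bounded below on these events for $t\in[0,1]$. So, for a constant $c>0$ and all such $t$ and $\Delta$,
$$\hat R(f+t\Delta)-\hat R(f)\ge-t\,|\nabla\hat R(f)|+ct^2 .$$
By convexity, the empirical minimizer exists and is within $O_P(\eta)$ of $f$.

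In the first $\dim V^\star$ rounds, the empirical Gram matrix of the heads converges to a fixed positive definite matrix, so the algorithm continues with probability tending to one. In the next round, the population head is a fixed combination of the earlier ones. The corresponding residual of the empirical heads has norm $O_P(\eta)$. By Markov's inequality, the same bound holds for its norm on the fresh sample. Since $\eta=o(\sqrt\eta)$, the algorithm stops. Dominated convergence removes the conditioning on the draws. ∎

### B.6 Proof for Theorem 6.1

Let $\kappa_j(\mu_i)$ be the $j$-th cumulant of $Z_i$. It is a polynomial in $\mu_i$ of degree at most $j$, with
$$\kappa_2(\mu)=2-\mu^2,\qquad\kappa_3(\mu)=-2\mu(1-\mu^2).$$

#### Part (a)

Let $\Pi_0$ be the projection onto $\operatorname{span}\{Z_i-\mu_i\}$, and define
$$E_i=\frac{\kappa_2(\mu_i)}{\kappa_3(\mu_i)}(Z_i-\mu_i),\qquad\tau_i=\frac{\mu_i\kappa_3(\mu_i)}{\kappa_2(\mu_i)^2}.$$
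The functions $1,E_1,\dots,E_k$ are orthogonal, with norms $\Theta(1)$. Independence gives
$$\Pi_0(E_iE_j)=\mathbf 1\{i=j\}E_i .\tag{3}$$

As a function of $u=\mu^2$, we have $\tau=-2u(1-u)/(2-u)^2$, with derivative $-2(2-3u)/(2-u)^3$. Hence $\tau_i\in[-1,-1/40]$. With probability $1-o(1)$, the $\tau_i$ are at least $k^{-3}$ apart.

For a polynomial $p$, write $\langle p\rangle=\sum_i(p(\tau_i)-p(0))E_i$. By (3),
$$\langle pq\rangle=\Pi_0(\langle p\rangle\langle q\rangle)+p(0)\langle q\rangle+q(0)\langle p\rangle .\tag{4}$$

Let $T_j$ be the Chebyshev polynomials, and put $a=\langle T_1\rangle=\sum_i\tau_iE_i$. The ERM query, with $\rho=t=1$ and $b=0$, has exact solution
$$h=\frac{a+\|a\|^2}{1+\|a\|^2}.$$
Thus $a=(h-\mathbb Eh)/(1-\mathbb Eh)$. Since $\|a\|^2\le k$, one round yields $a$ with error $k^{O(1)}\varepsilon$.

A query with $\rho=1$, free intercept and a normalized product as target gives $\Pi_0$ of that product, after rescaling and subtracting the mean. By (4) and the identity $T_{m+n}=2T_mT_n-T_{m-n}$ for $m\ge n$, each round doubles the range of $j$ for which $\langle T_j\rangle$ is available.

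Measure errors by the largest coefficient in the basis $1,E_1,\dots,E_k$. The exact coefficients are at most $2$ in absolute value. While the error $e$ is at most $1$, all products have norm $k^{O(1)}$, and the next error is at most $O(e)+k^{O(1)}\varepsilon$. After $O(\log k)$ rounds we have all $\langle T_j\rangle$ with $j\le J:=k^{12}$, with error $k^{O(1)}\varepsilon$.

Let $\chi$ be the hat function of height $1$ and half-width $k^{-3}$ centered at $\tau_i$. It vanishes at $0$ and at every other $\tau_j$. Its Chebyshev coefficients satisfy $|c_j|\le2$, and Parseval's identity gives $\sum_jj^2c_j^2=O(k^6)$. By Cauchy–Schwarz, $\sum_{j>J}|c_j|=O(k^{-3})$. Therefore
$$\Big\|\sum_{j\le J}c_j\langle T_j\rangle-E_i\Big\|=O(k^{-5/2}).$$
Taking $C$ large enough proves (a).

#### Part (b)

Let $\mathcal P_N=\{(q(\mu_i))_{i\le k}:\deg q\le N\}\subseteq\mathbb R^k$. We answer so that all coefficient vectors stay in $\mathcal P_N$, with $N$ growing geometrically. Constants in Steps 2–4 may depend on $\beta$.

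**Step 1: low-degree vectors are spread out.** By a Chernoff bound on a fixed grid, with probability $1-o(1)$ every subinterval of $I=[1/4,1/2]$ of length $k^{-1/2}/16$ contains $\Omega(\sqrt k)$ of the $\mu_i$.

Let $\deg q\le N\le k^{1/4}$. Markov's polynomial inequality gives $\max_I|q'|\le8N^2\max_I|q|$. Hence $|q|\ge\frac12\max_I|q|$ on one such subinterval, and
$$\max_i|w_i|=O(k^{-1/4})\,|w|\qquad\text{for all }w\in\mathcal P_N .\tag{5}$$

Let the columns of $M$ be an orthonormal basis of $\mathcal P_N$. The $i$-th row of $M$ is $v_i=v(\mu_i)$, where $v$ is a vector of polynomials of degree at most $N$. By (5), $|v_i|=O(k^{-1/4})$.

**Step 2: the normal equations.** Suppose all earlier answers have coefficient vectors in $\mathcal P_N$. Let $h=b+w^\top Z$ be the exact solution of a new query. Since $\mathbb E[\rho h^2]\le\mathbb E[\rho t^2]\le1$, we have $|w|\le\|h\|\le k^{1/16}$.

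Put
$$R(Z)=\mathbb E[\rho(t-h)\mid Z],\qquad\bar\rho(Z)=\mathbb E[\rho\mid Z],\qquad w^\perp=w-MM^\top w .$$
Then $\|R\|\le2k^{1/16}$ and $\mathbb E[RZ_i]=0$ for all $i$.

Because $y$ is independent of $Z$, both $\bar\rho$ and $\mathbb E[\rho t\mid Z]$ are functions of $M^\top Z$. With $e_i$ the $i$-th coordinate vector, it follows that
$$R(Z+\lambda e_i)=R(Z+\lambda Mv_i)-\lambda w_i^\perp\,\bar\rho(Z+\lambda Mv_i).\tag{6}$$

Define $A(z)=\mathbb E R(Z+Mz)$ and $B(z)=\mathbb E\bar\rho(Z+Mz)$. Shifting the Gaussian vector gives
$$A(z)=\mathbb E\big[R(Z)\exp(z^\top M^\top G-|z|^2/2)\big].$$
By Cauchy–Schwarz, on $|z|\le2$ its derivatives of any fixed order along unit vectors are $O(\|R\|)$. Those of $B$ are $O(1)$. The same bounds hold after conditioning on $S_i=1$, an event of probability at least $1/2$.

**Step 3: cumulant expansion.** Fix $m=\lceil4\beta\rceil+6$, and let
$$F_i(u)=\mathbb E[R(Z+(u-1)e_i)\mid S_i=1].$$
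Then $F_i(S_i)=\mathbb E[R\mid S_i]$. By (6) and the derivative bounds,
$$\sup_{|u|\le1}|F_i^{(m+1)}(u)|=O(k^{1/16-m/4}).$$

We use the cumulant expansion [15]. For $S\in\{\pm1\}$ and smooth $F$,
$$\mathbb E[(S-\mathbb ES)F(S)]=\sum_{j=1}^m\frac{\operatorname{cum}_{j+1}(S)}{j!}\,\mathbb EF^{(j)}(S)+O_m\Big(\sup_{[-1,1]}|F^{(m+1)}|\Big).$$
It is exact for polynomials of degree at most $m$, and the general case follows by Taylor's theorem.

By (6),
$$\mathbb EF_i^{(j)}(S_i)=\partial_{v_i}^jA(0)-j\,w_i^\perp\,\partial_{v_i}^{j-1}B(0).$$
Gaussian integration by parts gives $\mathbb E[RG_i]=\mathbb EF_i'(S_i)$. The equation $\mathbb E[RZ_i]=0$ therefore becomes
$$d(\mu_i)\,w_i^\perp=p(\mu_i)+O(k^{1/16-m/4}),\tag{7}$$
where
$$p(\mu)=\mu\,\mathbb ER+\sum_{j=1}^m\frac{\kappa_{j+1}(\mu)}{j!}\,\partial_{v(\mu)}^jA(0),\qquad d(\mu)=\sum_{j=1}^m\frac{\kappa_{j+1}(\mu)}{(j-1)!}\,\partial_{v(\mu)}^{j-1}B(0).$$
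Both are polynomials of degree $O(N+1)$. Moreover,
$$d(\mu_i)=(2-\mu_i^2)\,\mathbb E\rho+O(k^{-1/4}).$$

**Step 4: a low-degree answer.** Truncating the geometric series for $1/(2-\mu^2)$ gives a polynomial $\pi$ of degree $O(\log k)$ with $|\pi|\le1$ and $|1-(2-\mu^2)\pi|\le k^{-1/8}$ on $I$. Put
$$\zeta=1-\frac{\pi d}{\mathbb E\rho},\qquad\tilde\pi=\frac{\pi}{\mathbb E\rho}\sum_{l=0}^{2m-1}\zeta^l .$$
Then $d\tilde\pi=1-\zeta^{2m}$. Since $\mathbb E\rho\ge k^{-1/8}$, we have $\zeta(\mu_i)=O(k^{-1/8})$ and $\tilde\pi(\mu_i)=O(k^{1/8})$. Multiplying (7) by $\tilde\pi(\mu_i)$ yields
$$w_i^\perp=(p\tilde\pi)(\mu_i)+O(k^{3/16-m/4}).$$

Answer the query by replacing each $w_i^\perp$ in $h$ with $(p\tilde\pi)(\mu_i)$. The $L^2$ error is $O(k^{19/16-m/4})$, which is at most $k^{-\beta}$ for large $k$, so the answer is valid. Its coefficient vector lies in $\mathcal P_{N'}$ with $N'=O(N+\log k)$, uniformly over the queries of the round.

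Starting from $N=0$, the degree stays below $k^{1/4}$ for $c\log k$ rounds. Every linear combination of answers then has its coefficient vector in $\mathcal P_N$ for some $N\le k^{1/4}$. The $Z_i$ are independent with variances in $[1,2]$, so (5) bounds its correlation with each $Z_i$ by $O(k^{-1/4})$. ∎
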